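# Generalized SOR-like methods for saddle-point problems with two maximal monotone blocks: exact convergence region and Chebyshev error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen, Wu and Guan gave a sufficient condition for the convergence of the GNSOR-like method on symmetric linear saddle-point systems. We extend the method to systems in which both diagonal blocks are perturbed by arbitrary maximal monotone operators, used through their resolvents. The linear part has a symmetric positive definite leading block, a symmetric positive semidefinite second diagonal block and a coupling matrix of any rank. For positive step sizes and a relaxation weight in an explicit range, the extended method converges on all solvable problems if and only if one explicit matrix is positive definite. In the original setting this is the inequality of Wen, Wu and Guan. We then give a version with variable parameters. Given spectral bounds, it satisfies the Chebyshev error bounds of the linear problem at every step, with unchanged constants. These constants cannot be lowered by any linear-span method.

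**Keywords:** Saddle-point problems; SOR-like method; Maximal monotone operator; Chebyshev semi-iteration; Convergence

## 1 Introduction

We study the saddle-point inclusion

$$
\mathcal Ax+\begin{pmatrix}\mathcal F(y)\\ \mathcal G(z)\end{pmatrix}\ni b,\qquad
\mathcal A=\begin{pmatrix}A&B\\-B^T&C\end{pmatrix},\quad
x=\begin{pmatrix}y\\z\end{pmatrix},\quad
b=\begin{pmatrix}p\\-q\end{pmatrix}. \tag{1.1}
$$

Here $A\in\mathbb R^{m\times m}$ is symmetric positive definite (SPD), $C\in\mathbb R^{n\times n}$ is symmetric positive semidefinite, and $B\in\mathbb R^{m\times n}$ is arbitrary. The operators $\mathcal F$ and $\mathcal G$ are maximal monotone and may be set-valued. These assumptions hold throughout. Normal cones in (1.1) describe inequality constraints, subdifferentials describe friction or sparsity terms, and monotone matrices give nonsymmetric blocks. For $C=0$ and $\mathcal F=\mathcal G=0$ we recover the classical system

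$$
Ay+Bz=p,\qquad B^Ty=q, \tag{1.2}
$$

which is surveyed in [4]. We write $S=B^TA^{-1}B$ and fix an SPD matrix $Q\in\mathbb R^{n\times n}$.

Relaxation methods for (1.2) are well understood. Golub et al. [10] proposed the SOR-like method. Bai et al. [1] added a second parameter and found the optimal convergence factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa$ is the ratio of the extreme eigenvalues of $Q^{-1}S$. Bai and Wang [2] allowed inexact solves and a nonzero block $C$. Huang and Zhou [13] showed that many later variants have the same optimal factor.

Wen, Wu and Guan [19] introduced the GNSOR-like method

$$
y_{k+1}=(1-a)y_k+aA^{-1}(p-Bz_k),\qquad z_{k+1}=z_k+tQ^{-1}(B^Ty_{k+1}-q), \tag{1.3}
$$

with $a=\alpha\omega$ and $t=\tau/(1-\beta\tau)$. Their Theorem 3.3 says that (1.3) converges if $B$ has full column rank, $0<\omega,\tau<2$, and

$$
0<a<2,\qquad 0<at\rho<2(2-a), \tag{1.4}
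$$

where $\rho$ is the spectral radius of $Q^{-1}S$. The proof uses eigenvalues and does not extend to (1.1). Indeed, if a projection is simply appended to (1.3), the iteration can cycle although (1.4) holds (Example 4.1).

Problem (1.1) is usually treated by splitting methods; see [8] for a review and [14] for recent complexity estimates. To compare rates, suppose that

$$
\nu Q\preceq C,\qquad C+S\preceq LQ,\qquad 0\le\nu<L, \tag{1.5}
$$

put $\kappa=L/\nu$, and let $\mathcal F$ and $\mathcal G$ be subdifferentials.

- For $C=\nu Q$ with $\nu>0$, Chambolle and Pock [6] obtain the error factor $(1+2/\sqrt{\kappa-1})^{-1/2}$ per step. For $C=0$ their bound on the error in $y$ is asymptotic to $\sqrt L\,\|z_0-z^*\|_Q/k$ at best.
- For $\nu>0$, the Prox-ITEM method of Upadhyaya et al. [18], applied to the dual problem, has the asymptotic factor $1-1/\sqrt\kappa$. This is optimal among span methods that see the smooth part only through its gradient.
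- Peaceman–Rachford splitting [15] has sharper rates, but it requires a trivial coupling matrix or solves with a coupled operator. For trivial coupling, Briceño-Arias and Roldán [5] optimize its linear rate, and Chari et al. [7] obtain the optimal leading constant in the sublinear case.

In this paper we show that, with a suitable use of the resolvents, the convergence region and the best worst-case error bounds of the linear problem hold for (1.1). For solvable problems we prove the following.

1. An extension of (1.3), with positive step sizes and a weight satisfying (2.1), converges for all $\mathcal F$ and $\mathcal G$ if and only if the matrix (2.3) is positive definite (Theorem 3.2). For $C=0$ and exact solves with $A$, this is condition (1.4). No rank assumption is needed.
2. Under (1.5), a version with variable parameters satisfies
$$
\|z_k-z^*\|_Q\le\frac{\|z_0-z^*\|_Q}{T_k\!\left(\frac{L+\nu}{L-\nu}\right)},\qquad
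\|y_{k+1}-y^*\|_A\le\frac{\sqrt L}{2k+1}\,\|z_0-z^*\|_Q,
$$
where $T_k$ is the Chebyshev polynomial (Theorem 3.5). Each step uses one resolvent of each operator and one product with each of $B$, $B^T$ and $C$. For large $\kappa$, the first bound asymptotically halves the number of steps guaranteed by [6, 18].
3. If $C=0$, $B$ has full column rank and $\mathcal F$ is cocoercive, the first bound holds after a change of variables, with the product of two condition numbers in place of $\kappa$ (Corollary 3.6).
4. The constants in Theorem 3.5 and Corollary 3.6 are optimal among span methods for every $k\ge1$ (Theorem 3.8).

For $\mathcal F=\mathcal G=0$ these statements are classical in substance. Our contribution is that they hold unchanged when both blocks are nonlinear.

Section 2 describes the methods and Sect. 3 analyses them. Section 4 contains two examples, and Sect. 5 concludes.

## 2 Methods

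We write $\|u\|_W^2=u^TWu$ for a symmetric positive semidefinite matrix $W$, and $(y,z)$ for the stacked column vector. We use two standard facts [3, Chaps. 20–23].

- A maximal monotone operator has a closed graph.
- Let $W$ be SPD and $\gamma>0$. A monotone operator $\mathcal F$ is maximal if and only if $Wy+\gamma\mathcal F(y)\ni r$ is solvable for every $r$ (Minty's theorem). The solution is then unique, and $r\mapsto y$ is called a resolvent of $\mathcal F$.

### 2.1 The monotone GNSOR-like method (MGNSOR-like)

Let $P$ be an SPD preconditioner for $A$, and let $a,t>0$. Choose a weight $\theta$ with

$$
\theta>\tfrac12,\qquad \theta(2P-aA)\preceq P. \tag{2.1}
$$

Every $\theta>1/2$ close enough to $1/2$ qualifies. For $P=A$ and $a<2$, the range is $1/2<\theta\le1/(2-a)$.

**The MGNSOR-like method**

Starting from any $y_0$ and $z_0$, compute for $k=0,1,\ldots$

$$
\begin{cases}
P\hat y_{k+1}+\theta a\,\mathcal F(\hat y_{k+1})\ni Py_k+\theta a(p-Ay_k-Bz_k),\\
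y_{k+1}=y_k+\theta^{-1}(\hat y_{k+1}-y_k),\\
Q\hat z_{k+1}+\theta t\,\mathcal G(\hat z_{k+1})\ni Qz_k+\theta t(B^Ty_{k+1}-Cz_k-q),\\
z_{k+1}=z_k+\theta^{-1}(\hat z_{k+1}-z_k).
\end{cases} \tag{2.2}
$$

Define

$$
E=\begin{pmatrix}E_1&-\frac12B\\-\frac12B^T&E_2\end{pmatrix},\qquad
E_1=\frac Pa-\frac A2,\quad E_2=\frac Qt-\frac C2. \tag{2.3}
$$

Since $E+\frac12\mathcal A=\begin{pmatrix}P/a&0\\-B^T&Q/t\end{pmatrix}$, the step (2.2) is equivalent to

$$
E(x_{k+1}-x_k)+\tfrac12\mathcal A(x_k+x_{k+1})+h_{k+1}=b,\qquad
h_{k+1}\in\mathcal F(\hat y_{k+1})\times\mathcal G(\hat z_{k+1}), \tag{2.4}
$$

where $(\hat y_{k+1},\hat z_{k+1})=x_k+\theta(x_{k+1}-x_k)$.

*Remark* For $\mathcal F=\mathcal G=0$ the weight $\theta$ cancels, and (2.2) is the inexact Uzawa method of [2]. If also $P=A$ and $C=0$, it is exactly (1.3). The excluded value $\theta=1/2$ gives the Condat–Vũ method with relaxation factor 2. For quadratic smooth terms, that method is analysed in [8] under a step-size condition of the same type as ours, but with relaxation factors below 2. For those factors it does not reduce to (1.3).

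### 2.2 The Chebyshev GNSOR-like method (CGNSOR-like)

Assume (1.5), and put

$$
\ell=\sqrt{L-\nu},\qquad \sigma=\sqrt L/\ell\ge1.
$$

Let $T_j(\cdot)$ and $U_j(\cdot)$ be the Chebyshev polynomials of the first and second kind, with $U_{-1}=0$. Without an argument, $T_j$ and $U_j$ denote their values at $\sigma$. These values are positive for $j\ge0$. Set $a_0=\theta_0=1$ and

$$
a_k=\frac{2T_{2k}}{U_{2k}},\quad \theta_k=\frac{T_{2k+1}}{2\sigma T_{2k}}\quad(k\ge1),\qquad
t_k=\frac{2U_{2k}}{\ell^2T_{2k+2}},\quad \eta_k=\frac{U_{2k+1}}{2\sigma U_{2k}}\quad(k\ge0). \tag{2.5}
$$

**The CGNSOR-like method**

Starting from any $z_0$, compute for $k=0,1,\ldots$

$$
\begin{cases}
y_{k+1}=(1-a_k)y_k+a_kA^{-1}\big[p-Bz_k-\theta_kf_{k+1}-(1-\theta_k)f_k\big],\\
v_{k+1}=(1-a_k)v_k+a_kz_k,\\
z_{k+1}=(1-\nu t_k)z_k+t_kQ^{-1}\big[B^Ty_{k+1}-q-(C-\nu Q)v_{k+1}-\eta_kg_{k+1}-(1-\eta_k)g_k\big],
\end{cases} \tag{2.6}
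$$

where $f_{k+1}\in\mathcal F(y_{k+1})$ and $g_{k+1}\in\mathcal G(z_{k+1})$.

The first and third lines each require one resolvent. The vectors $y_0,v_0,f_0,g_0$ may be set to zero, since $a_0=\theta_0=\eta_0=1$ removes them.

*Remark* For $\nu=0$ and $k\ge1$ the parameters are

$$
a_k=\frac2{2k+1},\qquad \theta_k=\frac12,\qquad t_k=\frac{2(2k+1)}L,\qquad \eta_k=\frac{k+1}{2k+1}.
$$

For $C=0$ and $\mathcal F=\mathcal G=0$, the method is (1.3) with variable $a$ and $t$. For $C=\nu Q$ with $\nu>0$ and $\mathcal F=\mathcal G=0$, it is a form of the cyclic Chebyshev method of Golub and Varga [9]. The new ingredients are the weights $\theta_k$ and $\eta_k$.

### 2.3 A reformulation for coupling matrices of full rank

When $C=0$, condition (1.5) forces $\nu=0$. A positive $\nu$ can be recovered if, for some $\mu>0$ and $\chi\ge1$,

$$
\mu Q\preceq S\preceq LQ,\qquad \|f-f'\|_{A^{-1}}^2\le(\chi-1)(f-f')^T(y-y') \tag{2.7}
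$$

for all $f\in\mathcal F(y)$ and $f'\in\mathcal F(y')$. For instance, $\mathcal F$ may be the gradient of a function whose Hessian lies between $0$ and $(\chi-1)A$. We move part of the leading block into the second one, in the spirit of [5].

For $\chi>1$, put $\epsilon=1/\chi$ and

$$
\tilde A=(1-\epsilon)A,\quad \tilde B=(1-\epsilon)B,\quad \tilde C=\epsilon S,\quad
\tilde p=(1-\epsilon)p,\quad \tilde q=q-\epsilon B^TA^{-1}p. \tag{2.8}
$$

Let $\tilde{\mathcal F}$ be the operator whose graph consists of the pairs

$$
(\tilde y,f),\qquad \tilde y=y-(\chi-1)^{-1}A^{-1}f,\quad f\in\mathcal F(y).
$$

For $\chi=1$ the operator $\mathcal F$ is constant, and we absorb it into $p$. We then use (2.8) with $\epsilon=1$, except that $\tilde A=A$ and $\tilde{\mathcal F}=0$. In both cases $\mathcal G$ is unchanged.

*Remark* The matrix $S$ need not be formed, because

$$
\tilde B^T\tilde y-\tilde q-\tilde Cv=B^T\big[(1-\epsilon)\tilde y+\epsilon A^{-1}(p-Bv)\big]-q,
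$$

and $Bv_{k+1}$ is updated from $Bz_k$. A resolvent of $\tilde{\mathcal F}$ amounts to solving $(1-\epsilon)Ay+(\gamma-\epsilon)\mathcal F(y)\ni r$. The coefficient $\gamma-\epsilon$ can be negative, so this need not be an ordinary resolvent of $\mathcal F$.

## 3 Convergence analysis

We begin with an energy estimate for the stationary method.

**Lemma 3.1** *Let (2.1) hold, let $E$ be positive definite, and let $x^*=(y^*,z^*)$ solve (1.1). Put $\delta=\theta-\frac12$, $r=1-2\delta$ and $A_0=A-4\delta E_1$. Then $A_0\succeq0$, and the function*

$$
V(y,z)=\tfrac12\Big(\|(ry,z)\|_E^2+\delta\|y\|_{A_0}^2+\delta\|z\|_C^2\Big)
$$

*satisfies, along the iterates (2.2),*

$$
V(x_{k+1}-x^*)+\delta\,\big\|\big(2(y_{k+1}-y^*),\,z_{k+1}-z_k\big)\big\|_E^2\le V(x_k-x^*). \tag{3.1}
$$

*Proof* By (2.1), $A_0=\frac2a\big[P-\theta(2P-aA)\big]\succeq0$. Put

$$
\bar x=(\bar y,\bar z)=\tfrac12(x_k+x_{k+1})-x^*,\qquad \Delta x=(\Delta y,\Delta z)=x_{k+1}-x_k.
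$$

The vector $h^*=b-\mathcal Ax^*$ belongs to $\mathcal F(y^*)\times\mathcal G(z^*)$. By (2.4),

$$
h_{k+1}-h^*=-(E\Delta x+\mathcal A\bar x),\qquad (\hat y_{k+1},\hat z_{k+1})-x^*=\bar x+\delta\Delta x.
$$

Monotonicity therefore gives

$$
J:=(E\Delta x+\mathcal A\bar x)^T(\bar x+\delta\Delta x)\le0.
$$

Multiplying out,

$$
\begin{aligned}
J={}&\bar y^T(E_1+\delta A)\Delta y+\delta\|\Delta y\|_{E_1}^2+\|\bar y\|_A^2
+\bar z^T(E_2+\delta C)\Delta z+\delta\|\Delta z\|_{E_2}^2+\|\bar z\|_C^2\\
&-(\tfrac12-\delta)\Delta y^TB\bar z-(\tfrac12+\delta)\bar y^TB\Delta z-\delta\,\Delta y^TB\Delta z.
\end{aligned}
$$

Since $r^2+4\delta-4\delta^2=1$, the same terms result from multiplying out

$$
\Big[(r\bar y,\bar z)^TE(r\Delta y,\Delta z)+\delta\bar y^TA_0\Delta y+\delta\bar z^TC\Delta z\Big]
+\delta\|(2\bar y+\Delta y,\Delta z)\|_E^2+\|\bar y\|_{A_0}^2+\|\bar z\|_C^2.
$$

The bracket equals $V(x_{k+1}-x^*)-V(x_k-x^*)$, and $2\bar y+\Delta y=2(y_{k+1}-y^*)$. Dropping the last two terms, which are nonnegative, yields (3.1). □

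**Theorem 3.2** *Let $P$ and $Q$ be SPD, let $a,t>0$, and let $\theta$ satisfy (2.1). The following statements about the MGNSOR-like method are equivalent.*

(i) *The matrix $E$ in (2.3) is positive definite.*

(ii) *For all maximal monotone $\mathcal F$ and $\mathcal G$, all $p$ and $q$ for which (1.1) is solvable, and all initial vectors, the iterates converge to a solution of (1.1).*

(iii) *For $\mathcal F=\mathcal G=0$ and $b=0$, the iterates converge for all initial vectors.*

*Proof* Assume (i), and let $x^*$ be a solution. Summing (3.1) shows that $y_k\to y^*$ and $z_{k+1}-z_k\to0$. Moreover,

$$
V(y,z)\ge\tfrac12\lambda_{\min}(E)\|z\|^2, \tag{3.2}
$$

so the sequence $z_k$ is bounded. Choose a subsequence along which $x_k\to x^\circ=(y^*,z^\circ)$. Along it, $(\hat y_{k+1},\hat z_{k+1})\to x^\circ$, and $h_{k+1}\to b-\mathcal Ax^\circ$ by (2.4). The graphs of $\mathcal F$ and $\mathcal G$ are closed, so $x^\circ$ solves (1.1).

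Now apply Lemma 3.1 with $x^\circ$ in place of $x^*$. The sequence $V(x_k-x^\circ)$ is nonincreasing and has a subsequence tending to zero, so it tends to zero. By (3.2), $z_k\to z^\circ$. This proves (ii).

Clearly (ii) implies (iii). Assume (iii). Multiplying (2.4) by $(x_k+x_{k+1})^T$ gives

$$
x_{k+1}^TEx_{k+1}-x_k^TEx_k=-\tfrac12\big(\|y_k+y_{k+1}\|_A^2+\|z_k+z_{k+1}\|_C^2\big)\le0.
$$

The limit $x=(y,z)$ satisfies $\mathcal Ax=0$. Hence $\|y\|_A^2+\|z\|_C^2=0$, so that $y=0$ and $Cz=0$. It follows that

$$
x_0^TEx_0\ge x^TEx=\|z\|_Q^2/t\ge0
$$

for every $x_0$, and $E$ is positive semidefinite. If $Ex_0=0$ for some $x_0\ne0$, then $x_k=(-1)^kx_0$ is the sequence determined by (2.4), and it does not converge. Thus (i) holds. □

**Corollary 3.3** *Let $P=A$, $C=0$, $a=\alpha\omega>0$ and $t=\tau/(1-\beta\tau)>0$, and let $\theta$ satisfy (2.1). The MGNSOR-like method converges in the sense of Theorem 3.2(ii) if and only if*

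$$
\frac{\alpha\omega\tau\rho}{1-\beta\tau}<2(2-\alpha\omega).
$$

*Proof* The block $E_1=(1/a-1/2)A$ is positive definite exactly when $a<2$. Its Schur complement in $E$ is then $Q/t-aS/(2(2-a))$, which is positive definite exactly when $at\rho<2(2-a)$. This last inequality also implies $a<2$. □

Theorem 3.3 of [19] is the "if" part for $\mathcal F=\mathcal G=0$, full column rank and $\omega,\tau<2$.

*Remark* For SPD $Q$, the corollary also covers the GNSSOR-like method of [19]. With $s(z)=A^{-1}(p-Bz)$, one step of that method reads

$$
\begin{aligned}
y'_{k+1}&=(1-a')y_k+a's(z_k),\\
z_{k+1}&=z_k+tQ^{-1}(B^Ty'_{k+1}-q),\\
y_{k+1}&=(1-a'')y'_{k+1}+a''s(z_{k+1}),
\end{aligned}
$$

where

$$
a'=\alpha\omega,\qquad a''=\frac{\alpha\omega}{1-\omega+\alpha\omega},\qquad
t=\frac{\tau(2-\tau)}{(1-\beta\tau)(1-\tau+\beta\tau)}.
$$

Hence $(y'_k,z_k)$, $k\ge1$, obeys (1.3) with $a=1-(1-a')(1-a'')$, and (1.4) ensures convergence. For example, $\alpha=\omega=1$, $\beta=0$ and $\tau=3$ give $a=1$ and $t=3/2$, so the method converges if $\rho<4/3$. The restriction $\tau<2$, stated as necessary in [19, Theorem 3.5], is therefore not necessary.

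We turn to the CGNSOR-like method. The next lemma writes a perturbed Chebyshev recurrence as an alternation of an orthogonal map and a map that does not increase norms. The orthogonal map is a Halmos dilation [12], and the second map is the reflection used in [15]. A related enlargement of the space was used for the Chambolle–Pock method in [17].

**Lemma 3.4** *Let $H^T=-H$ and $\|H\|_2\le1$. Suppose that $\zeta_0=0$, that $\xi_j^T\zeta_j\ge0$ for all $j$, and that*

$$
\xi_1+\zeta_1=H\xi_0,\qquad \xi_{j+1}+\zeta_{j+1}=2H\xi_j+\xi_{j-1}-\zeta_{j-1}\quad(j\ge1). \tag{3.3}
$$

*Then $\|\xi_j\|^2+\|\zeta_j\|^2\le\|\xi_0\|^2$ for all $j$.*

*Proof* Put $u_j=\xi_j+\zeta_j$ and $w_j=\xi_j-\zeta_j$. The matrix $I+H^2=I-H^TH$ is positive semidefinite, and its symmetric square root $W$ commutes with $H$. Hence

$$
\begin{pmatrix}H&W\\W&H\end{pmatrix}
$$

is orthogonal. Define $s_0=0$ and $s_{j+1}=Ww_j+Hs_j$. We claim that

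$$
u_{j+1}=Hw_j+Ws_j. \tag{3.4}
$$

For $j=0$ this is the first equation in (3.3). If it holds for $j-1$, then

$$
Ws_j=(I+H^2)w_{j-1}+H(u_j-Hw_{j-1})=w_{j-1}+Hu_j.
$$

Thus $Hw_j+Ws_j=2H\xi_j+w_{j-1}=u_{j+1}$, and (3.4) follows by induction.

By orthogonality,

$$
\|u_{j+1}\|^2+\|s_{j+1}\|^2=\|w_j\|^2+\|s_j\|^2=\|u_j\|^2+\|s_j\|^2-4\xi_j^T\zeta_j.
$$

Therefore $\|\xi_j\|^2+\|\zeta_j\|^2\le\|u_j\|^2\le\|u_0\|^2=\|\xi_0\|^2$. □

**Theorem 3.5** *Assume (1.5). Let $(y^*,z^*)$ be any solution of (1.1), and put $R=\|z_0-z^*\|_Q$. For every $k\ge0$, the CGNSOR-like method satisfies*

$$
\|z_k-z^*\|_Q\le\frac R{T_{2k}(\sigma)},\qquad
\|y_{k+1}-y^*\|_A\le\frac{\ell R}{U_{2k}(\sigma)}\le\frac{\sqrt L\,R}{2k+1}. \tag{3.5}
$$

*Here $T_{2k}(\sigma)=T_k\big(\frac{L+\nu}{L-\nu}\big)$. In particular, if $\nu>0$ and $\kappa=L/\nu$, then*

$$
\|z_k-z^*\|_Q\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^kR.
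$$

*Proof* Put

$$
f^*=p-Ay^*-Bz^*\in\mathcal F(y^*),\qquad g^*=B^Ty^*-Cz^*-q\in\mathcal G(z^*).
$$

Let $N=(C-\nu Q)^{1/2}$ and

$$
K=\frac1\ell\begin{pmatrix}A^{-1/2}B\\N\end{pmatrix}Q^{-1/2}.
$$

By (1.5), $K^TK=\ell^{-2}Q^{-1/2}(S+C-\nu Q)Q^{-1/2}\preceq I$. Introduce the scaled errors

$$
\mathbf y_k=\begin{pmatrix}A^{1/2}(y_k-y^*)\\-N(v_k-z^*)\end{pmatrix},\qquad
\mathbf f_k=\begin{pmatrix}A^{-1/2}(f_k-f^*)\\0\end{pmatrix},
$$

$$
\mathbf z_k=Q^{1/2}(z_k-z^*),\qquad \mathbf g_k=Q^{-1/2}(g_k-g^*).
$$

For $k\ge1$, monotonicity gives $\mathbf y_k^T\mathbf f_k\ge0$ and $\mathbf z_k^T\mathbf g_k\ge0$. Subtracting the equations of the solution from (2.6), we get

$$
\mathbf y_{k+1}=(1-a_k)\mathbf y_k-a_k\big[\ell K\mathbf z_k+\theta_k\mathbf f_{k+1}+(1-\theta_k)\mathbf f_k\big], \tag{3.6}
$$

$$
\mathbf z_{k+1}=(1-\nu t_k)\mathbf z_k+t_k\big[\ell K^T\mathbf y_{k+1}-\eta_k\mathbf g_{k+1}-(1-\eta_k)\mathbf g_k\big]. \tag{3.7}
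$$

We use the three-term recurrences of $T_j$ and $U_j$, together with

$$
U_{2k}-U_{2k-2}=2T_{2k},\qquad T_{2k+2}-T_{2k}=2(\sigma^2-1)U_{2k},\qquad \sigma^2-1=\nu/\ell^2.
$$

With (2.5), they give

$$
(1-a_k)U_{2k}=U_{2k-2},\qquad 2T_{2k}(1-\theta_k)=T_{2k-1}/\sigma\qquad(k\ge1),
$$

$$
(1-\nu t_k)T_{2k+2}=T_{2k},\qquad 2U_{2k}(1-\eta_k)=U_{2k-1}/\sigma\qquad(k\ge0).
$$

Define vectors in $\mathbb R^{m+n}\times\mathbb R^n$ by

$$
\xi_{2k}=T_{2k}\,(0,\mathbf z_k),\qquad \zeta_{2k}=\frac{U_{2k-1}}{\sigma\ell^2}\,(0,\mathbf g_k),
$$

$$
\xi_{2k+1}=\frac{U_{2k}}\ell\,(\mathbf y_{k+1},0),\qquad \zeta_{2k+1}=\frac{T_{2k+1}}{\sigma\ell}\,(\mathbf f_{k+1},0),
$$

and let

$$
H=\begin{pmatrix}0&-K\\K^T&0\end{pmatrix}.
$$

Then $\zeta_0=0$ and $\xi_j^T\zeta_j\ge0$ for all $j$. The recurrence (3.3) is obtained as follows.

- Equation (3.6) for $k=0$, divided by $\ell$, is $\xi_1+\zeta_1=H\xi_0$.
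- Equation (3.6) for $k\ge1$, multiplied by $U_{2k}/\ell$, is the recurrence for $j=2k$.
- Equation (3.7) for $k\ge0$, multiplied by $T_{2k+2}$, is the recurrence for $j=2k+1$.

Lemma 3.4 now gives $\|\xi_j\|\le\|\xi_0\|=R$. Even and odd $j$ yield the bounds for $z_k$ and $y_{k+1}$, respectively.

The remaining claims follow from $U_{2k}(\sigma)\ge U_{2k}(1)=2k+1$, from $T_{2k}(\sigma)=T_k(2\sigma^2-1)$, and from

$$
T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)\ge\frac12\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^k.\qquad\square
$$

For $\nu=0$, the theorem gives convergence of $y_k$ but only boundedness of $z_k$. Under (2.7), linear convergence of $z_k$ is restored.

**Corollary 3.6** *Let $C=0$, let (2.7) hold with $\kappa=\chi L/\mu>1$, and let $(y^*,z^*)$ solve (1.1). The CGNSOR-like method, applied to the problem of Sect. 2.3 with $\nu=\mu/\chi$, satisfies*

$$
\|z_k-z^*\|_Q\le\frac{\|z_0-z^*\|_Q}{T_k\big(\frac{\kappa+1}{\kappa-1}\big)}.
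$$

*Proof* Let $\chi>1$. By (2.7), $\tilde{\mathcal F}$ is monotone. Corresponding pairs in the graphs of $\mathcal F$ and $\tilde{\mathcal F}$ satisfy

$$
\tilde A\tilde y+f=(1-\epsilon)(Ay+f),\qquad y=(1-\epsilon)\tilde y+\epsilon A^{-1}(Ay+f).
$$

The first identity and Minty's theorem show that $\tilde{\mathcal F}$ is maximal. Let $\tilde y^*$ correspond to $y^*$ and $f^*=p-Ay^*-Bz^*$. Inserting $Ay^*+f^*=p-Bz^*$ into both identities shows that $(\tilde y^*,z^*)$ solves the reformulated problem.

For $\chi=1$, elimination of $y$ shows that $(0,z^*)$ solves the reformulated problem.

In both cases,

$$
\tilde C\succeq(\mu/\chi)Q,\qquad \tilde C+\tilde B^T\tilde A^{-1}\tilde B=S\preceq LQ,
$$

so Theorem 3.5 applies. □

It remains to show that these constants are optimal. A *span method* starts from $p$, $q$ and the zero vectors. It produces each new vector in one of two ways:

- as a linear combination of available vectors of the same space, with coefficients that may depend on the problem in any way;
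- by applying to an available vector one of $A^{\pm1}$, $Q^{\pm1}$, $C$, $B$, $B^T$, or a resolvent of $\mathcal F$ or $\mathcal G$ in the metric $A$ or $Q$, respectively.

Under (2.7), we also allow resolvents of $\tilde{\mathcal F}$. The $y$-space and the $z$-space are kept distinct even if $m=n$. The class contains the CGNSOR-like method with $z_0=0$, as well as conjugate gradients on the Schur complement.

The following lemma is a classical extremal construction; compare [11, 16]. We include its short proof. Let $\Pi_k$ be the set of real polynomials $\psi$ of degree at most $k$ with $\psi(-\nu)=1$.

**Lemma 3.7** *Let $k\ge1$, $0\le\nu<L$ and $\varepsilon>0$. For each of the following inequalities, there are a diagonal matrix $X$ of order $k+1$ with diagonal entries in $(0,\ell^2]$ and a unit vector $e$ such that the inequality holds for all $\psi\in\Pi_k$:*

$$
\text{(a)}\quad\|\psi(X)e\|\ge\frac1{T_{2k}}-\varepsilon,\qquad\qquad
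\text{(b)}\quad\|X^{1/2}\psi(X)e\|\ge\frac\ell{U_{2k}}.
$$

*Proof* Take nodes $0\le\lambda_0<\dots<\lambda_k$ and weights $w_j>0$. Let $\varphi_j$ be the Lagrange basis polynomials of the nodes, and put

$$
\Lambda=\sum_j\frac{|\varphi_j(-\nu)|}{w_j},\qquad e_j^2=\frac{|\varphi_j(-\nu)|}{w_j\Lambda},\qquad X=\operatorname{diag}(\lambda_j).
$$

Then $\|e\|=1$. For $\psi\in\Pi_k$, interpolation and the Cauchy–Schwarz inequality give

$$
1\le\sum_j|\varphi_j(-\nu)|\,|\psi(\lambda_j)|=\Lambda\sum_je_j^2w_j|\psi(\lambda_j)|
\le\Lambda\Big(\sum_je_j^2w_j^2\psi(\lambda_j)^2\Big)^{1/2}.
$$

Since $(-1)^j\varphi_j(-\nu)\ge0$, the number $\Lambda$ is the value at $-\nu$ of the polynomial of degree at most $k$ that equals $(-1)^j/w_j$ at $\lambda_j$.

For (a), take $w_j=1$ and $\lambda_j=\ell^2\sin^2\frac{j\pi}{2k}$. The interpolating polynomial is $T_{2k}\big(\sqrt{1-\lambda/\ell^2}\big)$, so $\Lambda=T_{2k}(\sigma)$. As $\Lambda$ is continuous in the nodes, we may replace $\lambda_0=0$ by a small positive number at a cost of at most $\varepsilon$.

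For (b), take $\lambda_j=\ell^2\sin^2\frac{(2j+1)\pi}{4k+2}$ and $w_j=\sqrt{\lambda_j}$. The interpolating polynomial is $\ell^{-1}U_{2k}\big(\sqrt{1-\lambda/\ell^2}\big)$, so $\Lambda=U_{2k}(\sigma)/\ell$. □

**Theorem 3.8** *Let $k\ge1$ and $\varepsilon>0$. In each of the following cases there is a problem (1.1) with $A=I$, $Q=I$ and a unique solution, satisfying $\|z^*\|=1$, on which every span method obeys the stated bound.*

(i) *Given $0\le\nu<L$, the problem satisfies (1.5), and every $z$ obtained with at most $k$ products by $B^T$ has $\|z-z^*\|\ge1/T_{2k}(\sigma)-\varepsilon$.*

(ii) *Given $0\le\nu<L$, the problem satisfies (1.5), and every $y$ obtained with at most $k$ products by $B$ has $\|y-y^*\|\ge\ell/U_{2k}(\sigma)$.*

(iii) *Given $0<\mu\le L$ and $\chi\ge1$ with $\kappa=\chi L/\mu>1$, the problem satisfies $C=0$ and (2.7). The value $z$ returned by the $k$th resolvent of $\mathcal G$ has $\|z-z^*\|\ge1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)-\varepsilon$, however many other operations are used.*

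*Proof* Take $X$ and $e$ from Lemma 3.7(a) in cases (i) and (iii), and from Lemma 3.7(b) in case (ii). In case (iii) use $\nu=\mu/\chi$. Put

$$
d=(\nu I+X)e,\qquad \mathcal K_i=\operatorname{span}\{d,Xd,\dots,X^{i-1}d\},\qquad \mathcal K_0=\{0\}.
$$

For every $u\in\mathcal K_k$ we have $e-u=\psi(X)e$ with some $\psi\in\Pi_k$.

(i) Let $B=X^{1/2}$, $C=\nu I$, $\mathcal F=\mathcal G=0$, $p=B^{-1}d$ and $q=0$. Then $z^*=e$. By induction, after $i$ products by $B^T$, all $z$-vectors lie in $\mathcal K_i$ and all $y$-vectors lie in $\operatorname{span}\{p\}+B\mathcal K_i$. Lemma 3.7(a) gives the bound.

(ii) Use the same form of $B$, $C$, $\mathcal F$ and $\mathcal G$, with $p=0$ and $q=-d$. Then $z^*=e$ and $y^*=-Be$. After $i$ products by $B$, all $y$-vectors lie in $B\mathcal K_i$ and all $z$-vectors lie in $\mathcal K_{i+1}$. Hence $y-y^*=X^{1/2}\psi(X)e$ with $\psi\in\Pi_k$, and Lemma 3.7(b) applies.

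(iii) Let $m=n=2(k+1)$, and put

$$
D_2=X^{1/2}/\ell,\qquad D_1=(I-D_2^2)^{1/2},\qquad h=D_2^{-1}d.
$$

Take

$$
B=\operatorname{diag}(\sqrt\mu I,\sqrt LI),\qquad \mathcal F=\operatorname{diag}\big((\chi-1)I,0\big),\qquad p=0,\qquad q=(0,-h).
$$

Then (2.7) holds. Let $\mathcal G$ be the normal cone of the subspace $\{(D_1u,D_2u):u\in\mathbb R^{k+1}\}$. Eliminating $y$ gives

$$
\operatorname{diag}(\nu I,LI)z+\mathcal G(z)\ni(0,h).
$$

On the subspace this reads $(\nu I+X)u=d$, so $z^*=(D_1e,D_2e)$.

The resolvent of $\mathcal G$ maps $(z',z'')$ to $(D_1u,D_2u)$ with $u=D_1z'+D_2z''$. Every other permitted operator acts as a scalar on each half of a vector. Both $D_1^2$ and $D_2^2$ are polynomials of degree one in $X$. By induction, after $i$ resolvents of $\mathcal G$, all available vectors lie in

$$
D_1\mathcal K_i\times\big(D_2\mathcal K_i+\operatorname{span}\{h\}\big),
$$

and the next resolvent has $u\in\mathcal K_{i+1}$. The $k$th value thus has error $\|e-u\|$ with $u\in\mathcal K_k$, and Lemma 3.7(a) applies. □

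With $z_0=0$, the CGNSOR-like iterate $z_k$ uses $k$ products by $B^T$ and is returned by the $k$th resolvent of $\mathcal G$. The iterate $y_{k+1}$ uses the $k$ products $Bz_1,\dots,Bz_k$. Hence Theorem 3.8 matches Theorem 3.5 and Corollary 3.6 exactly.

## 4 Numerical examples

The numbers in this section come from exact arithmetic or from evaluating proved bounds. They are not results of computer experiments.

**Example 4.1** The upper restriction on $\theta$ in (2.1) cannot simply be omitted. Let $m=n=1$, $A=B=P=Q=1$, $C=0$, $p=1$, $q=0$ and $\mathcal F=0$, and let $\mathcal G$ be the normal cone of $[0,\infty)$. The solution is $(y^*,z^*)=(0,1)$.

Take $a=1/3$ and $t=19/2$. Then $at\rho=19/6<10/3=2(2-a)$, so (1.4) holds. For $\theta=1$, method (2.2) is (1.3) followed by a projection:

$$
y_{k+1}=\tfrac23y_k+\tfrac13(1-z_k),\qquad z_{k+1}=\max\{0,\;z_k+\tfrac{19}2y_{k+1}\}.
$$

From the zero initial vector it enters the cycle

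$$
(0,0)\to(\tfrac13,\tfrac{19}6)\to(-\tfrac12,0)\to(0,0).
$$

By Corollary 3.3, the same step sizes give convergence from every initial vector when $1/2<\theta\le3/5$.

**Example 4.2** Let $C=\nu Q$ with $\nu>0$, and let $\mathcal F$ and $\mathcal G$ be subdifferentials. Each method in Table 1 then uses, per step, one resolvent of each operator and one product with each of $B$ and $B^T$.

**Table 1** Proved asymptotic error factors per step, with $\kappa=L/\nu$

| Method | Factor | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|
| Projected Uzawa | $(\kappa-1)/(\kappa+1)$ | 0.9802 | 0.9998 |
| Chambolle–Pock [6] | $(1+2/\sqrt{\kappa-1})^{-1/2}$ | 0.9125 | 0.9901 |
| Prox-ITEM on the dual [18] | $1-1/\sqrt\kappa$ | 0.9000 | 0.9900 |
| CGNSOR-like | $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ | 0.8182 | 0.9802 |

By (3.5), the CGNSOR-like method reduces the error in $z$ by the factor $10^{-6}$ within 73 and 726 steps, respectively.

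The last row does not contradict the lower bound in [18]. A gradient of the dual function uses the resolvent of $\mathcal F$ with parameter 1, whereas (2.6) uses it with parameter $a_k\theta_k$.

## 5 Concluding remark

For solvable problems and a weight satisfying (2.1), the convergence condition of the GNSOR-like method remains valid, and is exact, when arbitrary maximal monotone operators are added to both diagonal blocks. Under the spectral bounds (1.5), variable parameters give the Chebyshev error bounds of the linear problem, and no span method has smaller worst-case constants.

The analysis assumes exact resolvents and an SPD matrix $Q$. The optimal bounds also require known spectral bounds and resolvents of $\mathcal F$ in the metric $A$. Their analogue for a general preconditioner $P$ is not determined here.
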